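# THE ONE-STEP CAPACITY AND THE ERROR EXPONENTS OF THE HEBBIAN RULE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a Hebbian network store $m\sim\beta n/\log n$ binary words of length $n$, and let $0<\tau<1/2$. We require that, around every stored word, one application of the rule correct most patterns of $\tau n$ errors. This is known to hold for $\beta<(1-2\tau)^2/4$. We show that the exact threshold is $\min\{1/4,(1-2\tau)^2/2\}$, describe the transition, and find the exponent of the fraction of uncorrected patterns below the threshold. After a fixed number $k\ge2$ of applications, and for $\beta<\min\{1/4,2^{k-2}(1-2\tau)^2\}$, this fraction is $\exp(-n^{1-2^{1-k}+o(1)})$. All results hold for most choices of the stored words.

Keywords: capacity, error exponent, Gaussian approximation, Hebbian rule, random errors.

## 1. Introduction

Error correction by the Hebbian rule has been studied since the work of Hopfield$^{1}$. We use the notation of Piret$^{2}$. Put $U=\{+1,-1\}$ and $U_0=\{+1,0,-1\}$. Let $X$ be an $m\times n$ matrix over $U$, with rows $X_r$ and entries $X_r^s$. The rule is

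$$h(y)=\operatorname{sgn}(yH),\qquad H=X^TX-(m-d)I,\qquad y\in U_0^n, \tag{1}$$

with $\operatorname{sgn}0=0$. Any diagonal value $d\in[0,m]$ is allowed, which covers both Piret's choice $d=m$ and Hopfield's choice $d=0$. Throughout the paper,

$$\frac{m\log n}{n}\to\beta\in(0,\infty),\qquad \frac tn\to\tau\in(0,1/2). \tag{2}$$

Let $\mathcal U(t)$ be the set of $u\in U^n$ with exactly $t$ entries $-1$, and let $*$ be the componentwise product. We denote by $P_r$ the fraction of $u\in\mathcal U(t)$ for which $h(u*X_r)=X_r$, and put $Q_r=1-P_r$. The word "most" refers to a fraction tending to one.

Piret's theorem 5 says that, for a prescribed $r$ and most $X$, one has $P_r\to1$ if $\beta<(1-2\tau)^2/2$. His theorem 6 treats all rows at once and needs $\beta<(1-2\tau)^2/4$. Both constants go back to McEliece et al.$^{3}$, and the second is the value usually quoted for one-step correction around every row. Bovier$^{4}$ proved sharp upper bounds for error-free storage. The improvements known to us in the range (2) rely on iterating the rule. For $\beta<1/4$, Komlós and Paturi$^{5}$ correct $0.024n$ arbitrary errors in $O(\log\log n)$ steps, and Burshtein$^{6}$ corrects random errors for every $\tau<1/2$.

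We show that the threshold for $\min_rP_r\to1$, with no iteration, is

$$\beta^*(\tau)=\min\left\{\frac14,\ \frac{(1-2\tau)^2}{2}\right\}. \tag{3}$$

For $\tau\ge(2-\sqrt2)/4\approx0.146$ this doubles the classical value, so that serving every row costs no more than serving one. For smaller $\tau$ it equals the capacity for merely preserving all rows.

Section 2 describes the interference between rows for a typical $X$. Section 3 expresses $P_r$ in terms of this interference. Section 4 contains the main result, theorem 4, and the one-step error exponents. Section 5 treats $k$ steps.

In the sequel $\Phi$ is the standard normal distribution function, and

$$L=\log n,\quad q=1-\frac{2t}n,\quad \sigma=\sqrt{1-q^2},\quad \kappa=\sqrt{\frac nm},\quad \delta=\frac d{\sqrt{mn}}.$$

Thus $\kappa\sim\sqrt{L/\beta}$ and $\delta\to0$. We write fractions as probabilities, with $X$ uniform. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Polynomially many such events hold together w.o.p. We write $a\simeq b$ if $a$ equals $(1+o(1))b$ plus a negligible term. All estimates are uniform in the row and column indices.

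## 2. Distribution of the interference for most $X$

Fix $r$, and let $G$ be the matrix with entries $G_{js}=X_r^jH_{js}X_r^s$. Then $h(y*X_r)=\operatorname{sgn}(yG)*X_r$. The vectors $\xi_s=(X_i^sX_r^s)_{i\ne r}$ are independent and uniform on $U^{m-1}$. We have $G_{ss}=d$, and $G_{js}=1+\langle\xi_j,\xi_s\rangle$ for $j\ne s$. Hence, for $u\in U^n$,

$$(uG)^s=du^s+\sum_{j\ne s}u^j-\sqrt{mn}\,z_{rs}(u),\qquad z_{rs}(u)=-\frac1{\sqrt{mn}}\sum_{j\ne s}u^j\langle\xi_j,\xi_s\rangle. \tag{4}$$

As in ref. 2, the last sum consists of $(m-1)(n-1)$ independent signs. We need the joint behaviour of the $z_{rs}(u)$, and we prepare three tools.

The first is a theorem of Zaitsev$^{7}$, in the form recorded in ref. 8, eq. (1.1). Let $W$ be a sum of independent centred vectors in $\mathbb R^\nu$, each of norm at most $B$. For any $x>0$, it can be coupled with a centred Gaussian vector $V$ of the same covariance so that
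$$\Pr(|W-V|>x)\le c_1e^{-c_2x/B},$$
where $c_1,c_2>0$ depend only on $\nu$.

**Lemma 1:** Fix $\nu$. Suppose that $B=O(n^{-1/3})$ and that $W$ has covariance $I+O(L^{-4})$. Then, uniformly in $x,x'\in\mathbb R^\nu$ with $x'-x=O(L^{-2})$,
$$\Pr(W_i\ge x_i'\text{ for all }i)\simeq\prod_i\Phi(-x_i).$$

**Proof:** Write $V=\Sigma^{1/2}V_0$, with $\Sigma$ the covariance and $V_0$ standard normal. In Zaitsev's coupling at distance $L^{-2}$, both $|W-V|$ and $|V-V_0|$ are at most $L^{-2}$ w.o.p. Up to negligible terms, the probability therefore lies between two products of the form $\prod_i\Phi(-x_i+O(L^{-2}))$. If some $x_i>L$, all these quantities are negligible. Otherwise the logarithmic derivative of $\Phi$ is $O(L)$ at the points concerned, so the shifts change the product by a factor $1+O(1/L)$. $\square$

The second tool follows from the Marcinkiewicz–Zygmund inequality and Markov's inequality for a high moment.

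(M) If $N\le n$ independent centred variables have uniformly bounded moments of each order, then for every fixed $c>0$ their sum is at most $n^c\sqrt N$ in absolute value, w.o.p.

For the third, let $Y$ be a uniform $a\times b$ matrix over $U$, with $n/L^2\le a,b\le n$. Let $C=YDY^T$, where $D$ is a fixed diagonal matrix of signs. Then w.o.p.

$$|C_{ii'}|\le L\sqrt b\quad(i\ne i'),\qquad \sum_{l\ne i,i'}C_{il}C_{i'l}=ab\,[1_{i=i'}+O(n^{-1/3})]. \tag{5}$$

The first bound is Hoeffding's inequality$^{9}$. For the second, condition on the rows $Y_i,Y_{i'}$. The terms $C_{il}C_{i'l}/b$ are then independent and have bounded moments. Their mean is $\langle Y_i,Y_{i'}\rangle/b$, which is $1$ for $i=i'$ and w.o.p. $O(L/\sqrt b)$ otherwise. Now apply (M) with $c=0.1$.

Fix $u\in U^n$ and a set $K$ of at most $2n/L^8$ columns. Put
$$C_{ri}=\sum_{j\notin K}u^jX_r^jX_i^j,\qquad W_{rs}=-\frac{X_r^s}{\sqrt{mn}}\sum_{i\ne r}C_{ri}X_i^s\quad(s\in K).$$
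The difference $\sqrt{mn}\,(z_{rs}(u)-W_{rs})$ is a sum of fewer than $m|K|$ independent signs. Hence w.o.p.

$$z_{rs}(u)=W_{rs}+O(L^{-3}). \tag{6}$$

Condition on the columns outside $K$, assuming that $C$ satisfies (5). The vectors $(W_{rs})_r$, $s\in K$, are then independent. Lemma 1 gives, for $r\ne r'$ and $x'=x+O(L^{-2})$,

$$\Pr(W_{rs}\ge x')\simeq\Phi(-x),\qquad \Pr(W_{rs}\ge x',\,W_{r's}\ge x')\simeq\Phi(-x)^2. \tag{7}$$

To apply the lemma, condition also on $X_r^s,X_{r'}^s$ and discard the terms with $i\in\{r,r'\}$, which are $O(L/\sqrt m)$.

Let $N_r(x)$ be the number of $s$ with $z_{rs}(u)\ge x$. We draw three consequences.

First, partition the columns into $\lceil L^8\rceil$ nearly equal sets $K$. By (6) and (7), the contribution of $K$ to $N_r(x)$ lies w.o.p. between two conditionally binomial variables with means $\mu\simeq|K|\Phi(-x)$. By Bernstein's inequality, each is w.o.p. within $\mu/L+L^3$ of its mean. Summing over the sets gives

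$$N_r(x)=(1+o(1))\,n\Phi(-x)+O(L^{11}). \tag{8}$$

This holds simultaneously for all $r$ and all $x$ in a grid of mesh $L^{-2}$ covering $[-L,L]$. By monotonicity it holds for all real $x$.

Second, take $K=\{s,s'\}$. The probability that both $z_{rs}(u)$ and $z_{rs'}(u)$ reach $1.9\sqrt L$ is $O(n^{-3.61})$. There are fewer than $n^3$ triples $(r,s,s')$, so for most $X$ this never happens.

Third, Hoeffding's inequality gives $\Pr(|z_{rs}(u)|>2\sqrt L)\le2n^{-2}$, while $mn=o(n^2)$. In the other direction take $|K|=\lfloor n/L^8\rfloor$ and $x=2\sqrt L-L^{-1/4}$. Then $\Phi(-x)$ has order $L^{-1/2}n^{-2}\exp(2L^{1/4})$, so that
$$m\Phi(-x)\to0,\qquad |K|\,m\Phi(-x)\to\infty.$$
By (7) and Bonferroni's inequality, each $s\in K$ has $\max_rW_{rs}\ge x$ with conditional probability $(1+o(1))m\Phi(-x)$. These events are independent, so one of them occurs with probability tending to one. We have proved

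**Theorem 2:** For any prescribed $u\in U^n$, most $X$ have the following properties.

(a) Equation (8) holds for all $r$ and $x$.

(b) $N_r(1.9\sqrt L)\le1$ for all $r$.

(c) $\max_{r,s}|z_{rs}(u)|\le2\sqrt L$ and $\max_{r,s}z_{rs}(u)=2\sqrt L+o(1)$.

## 3. Performance of the rule for a fixed $X$

Let $\mathbf 1=(1,\dots,1)$ and $z_{rs}=z_{rs}(\mathbf 1)$. From now on $N_r$ refers to $u=\mathbf 1$. Call $X$ *regular* if theorem 2 holds for $u=\mathbf 1$ and (5) holds for $C=X^TX$. Most matrices are regular. In this section we fix a regular $X$ and a row $r$, so only the error pattern is random.

Define the distribution function

$$F(x)=\frac{1+q}2\,\Phi\!\left(\frac{q(x-\kappa)-\delta}\sigma\right)+\frac{1-q}2\,\Phi\!\left(\frac{q(x-\kappa)+\delta}\sigma\right),$$

and put $p_{rs}=F(z_{rs})$ and $\Lambda_r=\sum_sp_{rs}$.

Let $w\in U^n$ have independent entries of mean $q$, and let $K$ be a set of $\nu$ positions, with $\nu$ fixed. For $s\in K$,

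$$\frac{(wG)^s}{\sqrt{mn}}=\delta w^s+q(\kappa-z_{rs})-\sigma W_s+O\!\left(\frac L{\sqrt n}\right),\qquad W_s=-\sum_{j\notin K}\frac{(w^j-q)G_{js}}{\sigma\sqrt{mn}}. \tag{9}$$

The vector $(W_s)_{s\in K}$ is independent of $(w^s)_{s\in K}$, and by (5) it satisfies the hypotheses of lemma 1. Thus, for fixed $x$,

$$\Pr\big((wG)^s\le xn\text{ for all }s\in K\big)\simeq\prod_{s\in K}F(z_{rs}+x\kappa/q). \tag{10}$$

We pass to a prescribed number of errors by *rounding*. If a word has too few entries $-1$, reverse a uniformly chosen set $J$ of its entries $+1$, of the required size. If it has too many, proceed symmetrically. Suppose the entries are independent and identically distributed. Then, by permutation invariance, the result is uniform among the words of the prescribed weight. Moreover, given the initial weight, $J$ is uniform among the sets of its size.

Let $u$ be uniform on $\mathcal U(t)$. Each value of $(u^s)_{s\in K}$ has $1+o(1)$ times the probability that it has under $w$. Condition on this value, and generate the remaining entries of $u$ by rounding $(w^j)_{j\notin K}$. Then $|J|\le n^{0.6}$ w.o.p. For $s\in K$, the numbers $G_{js}$, $j\notin K$, are bounded by $L\sqrt m$ and have average $O(1)$, by theorem 2(c). Hoeffding's inequality for sampling without replacement$^{9}$ gives, w.o.p.,
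$$\sum_{j\in J}G_{js}=O\big(|J|+L^2\sqrt{m|J|}\big)=O(n^{-0.1}\sqrt{mn}).$$
Rounding therefore adds only $O(n^{-0.1})$ to (9), which lemma 1 absorbs. Hence

$$\Pr\big((uG)^s\le0\text{ for all }s\in K\big)\simeq\prod_{s\in K}p_{rs}. \tag{11}$$

Let $Z$ be the number of positions where $h(u*X_r)$ differs from $X_r$, so that $P_r=\Pr(Z=0)$. Summing (11) over $K$ gives $\mathbb E\binom Z\nu\simeq\pi_\nu$, where $\pi_\nu\le\Lambda_r^\nu/\nu!$ is the $\nu$th elementary symmetric function of $p_{r1},\dots,p_{rn}$.

Fix $A>1$. If $\Lambda_r\le A$, apply Bonferroni's inequalities to $Z$ and to independent events of probabilities $p_{rs}$. They give, for every fixed $\nu$,
$$\Big|P_r-\prod_s(1-p_{rs})\Big|\le 2A^\nu/\nu!+o(1).$$
If $\Lambda_r>A$, then $\operatorname{Var}Z\le\Lambda_r+o(\Lambda_r^2)$. Chebyshev's inequality gives $P_r\le1/A+o(1)$, and the product is at most $e^{-A}$. We let $\nu$ and then $A$ grow. Using also $\mathbb EZ-\mathbb E\binom Z2\le Q_r\le\mathbb EZ$, we obtain

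**Theorem 3:** For regular $X$, uniformly in $r$,
$$P_r=\prod_{s=1}^n(1-p_{rs})+o(1).$$
If $\Lambda_r\to0$, then $Q_r\simeq\Lambda_r$.

## 4. Error correction around every row

Since $q^2+\sigma^2=1$, a standard normal variable $V$ satisfies $\mathbb E\,\Phi((qV-a)/\sigma)=\Phi(-a)$ for all $a$. Consequently

$$\lambda:=\int n\Phi(-x)\,\mathrm dF(x)=n\left[\frac{1+q}2\Phi(-q\kappa-\delta)+\frac{1-q}2\Phi(-q\kappa+\delta)\right]. \tag{12}$$

**Theorem 4:** Assume (2). For most $X$,

$$\min_{1\le r\le m}P_r=e^{-\lambda}\,\Phi\!\left(\frac q\sigma\Big(\sqrt{n/m}-2\sqrt{\log n}\Big)\right)+o(1). \tag{13}$$

In particular, $\min_rP_r\to1$ if $\beta<\beta^*(\tau)$, and $\min_rP_r\to0$ if $\beta>\beta^*(\tau)$.

**Proof:** Let $X$ be regular and put $z_r^*=\max_sz_{rs}$. Since $\Phi$ is Lipschitz and $\delta\to0$, theorem 2(c) gives

$$\min_r\,[1-F(z_r^*)]=\Phi\big(q(\kappa-2\sqrt L)/\sigma\big)+o(1). \tag{14}$$

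If $\beta>1/4$, this tends to zero. By theorem 3, both sides of (13) then tend to zero.

Suppose $\beta\le1/4$ and put $x_0=1.9\sqrt L$. As $\kappa\ge(2-o(1))\sqrt L$, we have $F(x_0)\le n^{-c}$ for some $c>0$. Also $n\Phi(-x_0)\to0$. By (8) and (12), every row satisfies
$$\sum_sF(\min\{z_{rs},x_0\})=\int_{-\infty}^{x_0}N_r(x)\,\mathrm dF(x)=(1+o(1))\lambda+o(1).$$
Remove from row $r$ a position where $z_r^*$ is attained. By theorem 2(b), all other positions have $z_{rs}<x_0$. Their $p_{rs}$ are thus at most $n^{-c}$ and add up to $(1+o(1))\lambda+o(1)$. Theorem 3 gives
$$P_r=e^{-\lambda}\,[1-F(z_r^*)]+o(1)$$
uniformly in $r$, and (13) follows from (14).

Finally, $\lambda=n^{1-q^2/(2\beta)+o(1)}$. The first factor of (13) therefore passes from one to zero at $\beta=(1-2\tau)^2/2$. The second does so at $\beta=1/4$. $\square$

The threshold is the same for the ball of radius $t$. Indeed, since $\tau<1/2$, all but an arbitrarily small fraction of the ball lies on a bounded number of its outer spheres.

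Piret obtains $\min_rP_r\to1$ by showing that most $u$ are corrected on all $m$ rows simultaneously. That route cannot go further. For a prescribed $u\in\mathcal U(t)$ and most $X$, equation (4) and theorem 2(c) show that the least value of $(uG)^s/\sqrt{mn}$, over all $r$ and $s$, is $q\kappa-2\sqrt L+o(1)$. Averaging over $u$ and using Markov's inequality, we obtain

**Corollary 5:** Assume (2) with $(1-2\tau)^2/4<\beta<\beta^*(\tau)$. For most $X$, every row has most $u\in\mathcal U(t)$ corrected, although most $u\in\mathcal U(t)$ are left uncorrected on some row.

We next determine how fast $Q_r$ tends to zero. Define

$$E_0=\begin{cases}\dfrac{q^2}{2\beta}-1,&\beta\ge q^4/2,\\[2mm] \dfrac{q^2(1-\sqrt{2\beta})^2}{2\beta\sigma^2},&\beta<q^4/2,\end{cases}\qquad\quad E_1=\frac{q^2(1-2\sqrt\beta)^2}{2\beta\sigma^2}.$$

**Theorem 6:** Assume (2) with $\beta<\beta^*(\tau)$. For a prescribed $r$ and most $X$, one has $Q_r=n^{-E_0+o(1)}$. For most $X$,
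$$\max_rQ_r=n^{-\min\{E_0,E_1\}+o(1)}.$$

**Proof:** Put $\psi(y)=q^2(\beta^{-1/2}-y)^2/(2\sigma^2)$. Since $\beta<1/4$, we have $F(y\sqrt L)=n^{-\psi(y)+o(1)}$ uniformly for $0\le y\le2$. Clearly $E_1=\psi(2)$. The identity
$$\psi(y)+\frac{y^2}2-1=\frac{q^2}{2\beta}-1+\frac{(y-q^2\beta^{-1/2})^2}{2\sigma^2}$$
shows that $E_0$ is the minimum of its left side on $[0,\sqrt2]$.

Let $X$ be regular. From $\Lambda_r\ge N_r(y\sqrt L)F(y\sqrt L)$ and (8), used for $y<\sqrt2$, we get $\Lambda_r\ge n^{-E_0+o(1)}$. Also $\Lambda_r\ge F(z_r^*)$.

Conversely, the positions with $z_{rs}<0$ contribute at most $nF(0)\le n^{-E_0+o(1)}$ to $\Lambda_r$. Divide $[0,\sqrt2]$ into short intervals and apply (8) on each. This shows that the positions with $0\le z_{rs}\le\sqrt{2L}$ contribute at most $n^{-E_0+o(1)}$. There remain $O(L^{11})$ positions, each contributing at most $F(z_r^*)$. Hence
$$\Lambda_r=n^{o(1)}\big[n^{-E_0}+F(z_r^*)\big].$$

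Theorem 2(c) gives $\max_rF(z_r^*)=n^{-E_1+o(1)}$. For a prescribed $r$ and most $X$, Hoeffding's inequality gives $z_r^*\le\sqrt{2L}+1$, and $\psi(\sqrt2)\ge E_0$. Both $E_0$ and $E_1$ have positive limits, so theorem 3 completes the proof. $\square$

Within this range, Piret's exponent $q^2/(2\beta)-1$ for a prescribed row is thus exact if and only if $\beta\ge(1-2\tau)^4/2$.

## 5. Error correction by means of $h^k$

Fix $k\ge2$ and put $\gamma=1-2^{1-k}$. Let $Q_r^{(k)}$ be the fraction of $u\in\mathcal U(t)$ with $h^k(u*X_r)\ne X_r$. In this section we assume

$$\beta<\min\{1/4,\ 2^{k-2}(1-2\tau)^2\}. \tag{15}$$

Choose constants $\eta,\varepsilon>0$ so small that
$$\eta<1-2\sqrt\beta,\qquad 3\eta<1-2\tau,\qquad \max\Big\{0,\ 1-\frac{(1-2\tau-3\eta)^2}{2\beta}\Big\}<\gamma-\varepsilon.$$

Let $X$ be regular, and let $w$ be as in Sec. 3. By theorem 2(c),

$$(1-2\sqrt\beta-o(1))\,n\le(\mathbf 1G)^s\le3n\qquad\text{for all }s. \tag{16}$$

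By (10), (8) and the computation leading to (12), the expected number of $s$ with $(wG)^s\le3\eta n$ is at most $2n\Phi(\delta-(q-3\eta)\kappa)+O(L^{11})$. The inequalities of Markov and Hoeffding then give, with probability tending to one,

$$\#\{s:(wG)^s\le3\eta n\}\le n^{\gamma-\varepsilon},\qquad \max_s|(wG)^s|\le Ln. \tag{17}$$

We also need a standard bound (ref. 10, theorem 4.6.1). A uniform $m\times j$ matrix $A$ over $U$ satisfies, with probability at least $1-2e^{-x^2}$,
$$\|A^TA-mI\|=O\big(\sqrt m(\sqrt j+x)+(\sqrt j+x)^2\big).$$
With $j=n$ and $x=\sqrt n$, this gives $\|G\|=O(n)$ w.o.p. Next take $x=L\sqrt j$ and use a union bound over the sets of $j$ columns. It follows that w.o.p. every principal submatrix of $G-dI$ of order $j\le n/L^4$ has norm $O(L\sqrt{mj})$. These norms do not depend on $r$, and we add both bounds to the definition of regularity.

Put $g(y)=\operatorname{sgn}(yG)$, and call $y$ *firm* if $|(yG)^s|\ge\eta n$ for all $s$. The next lemma is a version of the contraction argument of Komlós and Paturi$^{5}$, used here around arbitrary firm words.

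**Lemma 7:** Let $X$ be regular, $n$ large and $y,y'\in U_0^n$.

(a) If $y$ and $y'$ differ in $a\le n/L^5$ positions, then $|(yG)^s-(y'G)^s|\ge\eta n$ for at most $L^2a^2/n$ values of $s$.

(b) If $y,g(y),\dots,g^{k-2}(y)$ are firm and $y'$ differs from $y$ in at most $n^\gamma/L^2$ positions, then $g^{k-1}(y')=g^{k-1}(y)$.

**Proof:** For (a), let $a\ge1$ and take any $b\le a$ of these values of $s$. The diagonal contributes at most $2m=o(n)$ to each difference. Restrict $G-dI$ to these positions together with the support of $y-y'$. The norm bound gives $b(\eta n/2)^2=O(L^2ma^2)$, whence $b\le L^2a^2/n<a$. There are therefore fewer than $a$ such values in all, and the bound applies to their total number.

For (b), part (a) shows that each step replaces $L^2a/n$ by at most its square. This quantity starts at no more than $n^{-2^{1-k}}$. After $k-1$ steps it is at most $1/n$, which forces $a=0$. $\square$

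**Theorem 8:** Fix $k\ge2$ and assume (2) and (15). For most $X$, uniformly in $r$,
$$Q_r^{(k)}=\exp\big(-n^{1-2^{1-k}+o(1)}\big).$$

**Proof:** *Upper bound.* The function
$$f(y)=\Big(\sum_s\max\{0,\ 3\eta-(yG)^s/n\}^2\Big)^{1/2}$$
is convex on $\mathbb R^n$ and has Lipschitz constant $O(1)$. By (17), a median of $f(w)$ is $O(Ln^{(\gamma-\varepsilon)/2})$.

By (16), the word $\mathbf 1$ is firm and fixed by $g$. If $g^k(w)\ne\mathbf 1$, lemma 7(b) shows that $g(w)$ differs from $\mathbf 1$ in more than $n^\gamma/L^2$ positions. Hence $f(w)\ge3\eta n^{\gamma/2}/L$.

Talagrand's inequality$^{11}$ states that a convex 1-Lipschitz function of independent variables in $[-1,1]$ differs from its median by $x$ or more with probability at most $4e^{-x^2/16}$. Thus
$$\Pr(g^k(w)\ne\mathbf 1)\le4\exp(-c_0n^\gamma/L^2)$$
for some $c_0>0$. Since $\Pr(w\in\mathcal U(t))\ge1/(n+1)$, conditioning on this event gives the upper bound.

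*A chain of error sets.* For the lower bound we build words from which the errors disappear slowly. Fix $r$ and regard the $\xi_j$ as random again. Below, $c$ may be any constant in $(0,2^{-k})$, so powers of $L$ can be absorbed in terms $O(n^{1-c})$.

We construct sets $\{1\}=S_0\subset S_1\subset\dots\subset S_{k-1}$ such that, w.o.p., $|S_l|\le n^{1-2^{-l}+o(1)}$ and the vectors $v_l=\sum_{j\in S_l}\xi_j$ satisfy

$$\langle\xi_s,v_l\rangle=O(n^{1-c})+\begin{cases}(1+L^2)^{l-i}\,m,&s\in S_i\setminus S_{i-1},\ 0\le i\le l,\\ 0,&s\notin S_l.\end{cases} \tag{18}$$

Here $S_{-1}=\emptyset$. For $l=0$, this follows from Hoeffding's inequality. Summing (18) over $s\in S_l$ gives

$$0<|v_l|\le n^{1-2^{-l-1}+o(1)}. \tag{19}$$

Suppose $S_{l-1}$ has been built, and put $v=v_{l-1}$. Condition only on the columns examined and the choices made so far. They determine $v$, which we may assume satisfies (19). Let $B$ consist of the next $N=\lceil2L^3|v|\rceil$ columns. Add each $j\in B$ to $S_{l-1}$, independently, with probability
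$$\tfrac12+L^2\langle\xi_j,v\rangle/N,$$
truncated to $[0,1]$. This defines $S_l$, and its size is as required. Let $\chi_j$ be the indicator that $j$ is added.

Truncation requires $|\langle\xi_j,v\rangle|>L|v|$, which has negligible probability. Hence $\mathbb E[\chi_j\xi_j]=L^2v/N$, up to a negligible term. Given also $\xi_s$, the variables $\chi_j\langle\xi_s,\xi_j\rangle/\sqrt m$, $j\in B\setminus\{s\}$, are independent and have bounded moments. Since $\sqrt{mN}\le n^{1-2^{-k}+o(1)}$, (M) gives w.o.p.
$$\sum_{j\in B\setminus\{s\}}\chi_j\langle\xi_s,\xi_j\rangle=L^2\langle\xi_s,v\rangle+O(n^{1-c}).$$
If $s\in B$, the term $j=s$ adds $(m-1)\chi_s$. This proves (18) for $l$.

Now put $v=v_{k-1}$, and let $R$ be the set of unexamined columns, so that $|R|\sim n$. Define $\theta^j=L^3\langle\xi_j,v\rangle/|R|$ for $j\in R$, and $\theta^j=0$ otherwise. Hoeffding's inequality and (19) give, w.o.p.,

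$$\max_j|\theta^j|\le n^{-2^{-k}+o(1)},\qquad |\theta|^2\le n^{\gamma+o(1)},\qquad \Big|\sum_j\theta^j\Big|\le\sqrt n. \tag{20}$$

Given the examined columns, the choices made and $\xi_s$, the products $\langle\xi_j,v\rangle\langle\xi_j,\xi_s\rangle$, $j\in R\setminus\{s\}$, are independent with mean $\langle\xi_s,v\rangle$. After division by $|v|\sqrt m$ they have bounded moments. By (M) and (20), w.o.p.,

$$(\theta G)^s=L^3\langle\xi_s,v_{k-1}\rangle+O(n^{1-c})\qquad\text{for all }s. \tag{21}$$

All exceptional probabilities in the construction are negligible. Thus most $X$ are regular and admit such sets and such a vector $\theta$ for every $r$. Fix one such $X$ and a row $r$.

Let $y_l$ be the word equal to $-1$ on $S_l$ and to $+1$ elsewhere. Then
$$(y_lG)^s=(\mathbf 1G)^s-2\langle\xi_s,v_l\rangle+o(n).$$
By (18), the inner product is $o(n)$ for $s\notin S_{l-1}$, and at least $L^2m\sim\beta Ln$ for $s\in S_{l-1}$. In view of (16), $y_l$ is firm and $g(y_l)=y_{l-1}$ for $1\le l\le k-1$. In particular, $g^{k-1}(y_{k-1})=y_0\ne\mathbf 1$.

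*Lower bound.* Let $\tilde w$ have independent entries in $U$ with means $q-\theta^j$. Couple it with $w$, independently at each position, so that $\Pr(\tilde w^j\ne w^j)=|\theta^j|/2$. In $((w-\tilde w)G)^s$, the diagonal term is $o(n)$. The other terms are bounded by $2L\sqrt m$ and have total variance $O(n^{2-c})$, by (5) and (20). Bernstein's inequality gives, w.o.p.,
$$(\tilde wG)^s=(wG)^s-(\theta G)^s+o(n)\qquad\text{for all }s.$$

By (18) and (21), $(\theta G)^s$ is at least $\beta L^2n/2$ on $S_{k-1}$ and is $o(n)$ elsewhere. Now use (17). With probability tending to one, $(\tilde wG)^s\le-2\eta n$ on $S_{k-1}$, and $(\tilde wG)^s\ge2\eta n$ at all but $n^{\gamma-\varepsilon}$ of the other positions.

Round $\tilde w$ to a word $\tilde u\in\mathcal U(t)$. By (20), this changes at most $L\sqrt n$ entries w.o.p. By lemma 7(a), with probability tending to one, $g(\tilde u)$ differs from $y_{k-1}$ in at most $n^{\gamma-\varepsilon}+L^4\le n^\gamma/L^2$ positions. In that case lemma 7(b) gives $g^k(\tilde u)=y_0\ne\mathbf 1$.

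Thus the rounding of $\tilde w$ is uncorrected with probability at least $1/2$. The rounding of $w$ is uniform on $\mathcal U(t)$, so it is uncorrected with probability $Q_r^{(k)}$. The density of the law of $\tilde w$ with respect to that of $w$ has second moment $\prod_j(1+(\theta^j)^2/\sigma^2)$. The Cauchy–Schwarz inequality gives
$$\tfrac14\le Q_r^{(k)}\exp(|\theta|^2/\sigma^2),$$
and (20) completes the proof. $\square$

## 6. Conclusion

Formula (13) separates two causes of failure in one step. The factor $e^{-\lambda}$ comes from many positions, each with a small chance of error, and it is common to all rows. The other factor comes from the single entry of $X$ with the largest interference. A union bound over the rows multiplies both effects by $m$, although only the second depends on the row. This accounts for the gap between $(1-2\tau)^2/4$ and $\beta^*(\tau)$.

For $k$ steps, the exponent in theorem 8 depends neither on $\beta$ nor on $\tau$. The theorem covers all $\beta<1/4$ as soon as $2^k(1-2\tau)^2\ge1$. For smaller $k\ge2$, we have not determined the exponent in the range $2^{k-2}(1-2\tau)^2\le\beta<1/4$.
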